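\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}[lemma]{Corollary}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\e}{\mathbf{e}}

\begin{document}

\title{Error Bounds for Approximate Extreme Points SVMs\\ Using a Single Lagrangian}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The approximate extreme points support vector machine (AESVM) of \citet{NKT} trains on a weighted subset of the data, and comes with bounds that compare it to the full SVM. We give a short, self-contained proof of these bounds, with the original hypotheses and constants. The two objectives are maxima of the same Lagrangian over two boxes, and one linear identity carries multipliers from the first box to the second. Each error bound is then a single chain of inequalities. The intermediate optimization problem of the original proof is not needed. The same identity also lowers the bound on the excess objective from $2C\sqrt{C\epsilon}$ to $\frac32 C\sqrt{C\epsilon}$, and gives its optimal leading term.
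\end{abstract}

\section{Introduction}

Training a kernel SVM becomes expensive as the dataset grows, and a common remedy is to train on a small weighted subset. One then wants to know how much has been lost. Let $\z_1,\dots,\z_N$ be the images of the data vectors in a real Hilbert space $\mathbb{H}$, with labels $y_i\in\{-1,1\}$. For a classifier $\theta=(\w,b)\in\mathbb{H}\times\mathbb{R}$, write $m_i(\theta)=1-y_i(\w^T\z_i+b)$. Given $C>0$, the SVM minimizes
\begin{equation}\label{eq:F1}
F_1(\theta)=\frac12\|\w\|^2+\frac CN\sum_{i=1}^N\max\{0,m_i(\theta)\}.
\end{equation}
AESVM keeps only $M$ representative vectors, whose convex combinations approximate all the data to squared error $\epsilon$. With the weights $\beta_t$ of Section~\ref{sec:def}, it minimizes
\begin{equation}\label{eq:F2}
F_2(\theta)=\frac12\|\w\|^2+\frac CN\sum_{t=1}^M\beta_t\max\{0,m_t(\theta)\}.
\end{equation}
Throughout, $\theta_k^*=(\w_k^*,b_k^*)$ is any minimizer of $F_k$, for $k=1,2$. The main theoretical result of \citet{NKT} has three parts:
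\begin{itemize}
\item $F_1(\theta_1^*)-F_2(\theta_2^*)\le C\sqrt{C\epsilon}$.
\item If the dual solution of AESVM lifts to the full dataset, then $F_1(\theta_2^*)-F_1(\theta_1^*)\le 2C\sqrt{C\epsilon}$.
\item $F_2$ dominates the SVM dual objective formed with a low rank approximation of the Gram matrix.
\end{itemize}

\emph{We derive all three from one identity for the SVM Lagrangian.} Our contributions are of two kinds.
\begin{itemize}
\item \emph{A simpler proof:} Lemmas~\ref{lem:id} and~\ref{lem:norm} give the three parts as Corollaries~\ref{cor:value} to~\ref{cor:gram}, which carry the same numbers as in the original paper. Its Theorems 1 and 2 are no longer steps of the argument, and we recover them afterwards in Corollary~\ref{cor:old}.
\item \emph{A sharper constant:} Corollary~\ref{cor:sharp} replaces the factor $2$ in the second part by $1+\frac12\min\{\eta,1/\eta\}$, where $\eta=\sqrt{C\epsilon}$.
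\end{itemize}

Section~\ref{sec:rel} reviews the earlier proof and the ideas we borrow. The new proof is contained in Section~\ref{sec:an}. Section~\ref{sec:sharp} treats the sharper constant, and Section~\ref{sec:disc} compares the two arguments.

\section{Related Work}\label{sec:rel}

A reduced problem can be compared with the full one through its multipliers or through its losses. We group the earlier work accordingly.

\subsection{Dual arguments}

\emph{Aggregation bounds}, which use the multipliers of a small problem to estimate the value of a large one, are classical in linear programming \citep{Zipkin}. Our argument is in that spirit. The \emph{saddle point form} of the SVM, in which the hinge loss is a maximum of linear functions, is standard Lagrangian duality \citep{Boyd}. The \emph{aggregation map} $h$ used below is due to \citet{NKT}, who noticed that it preserves dual feasibility. They used it to relate the AESVM dual to the dual of an intermediate problem, and to state the hypothesis of their second bound.

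\subsection{Primal arguments}

The only earlier proof of the AESVM bounds that we know is that of \citet{NKT}. It introduces an \emph{intermediate problem}, namely an SVM trained on the approximating convex combinations. Its objective is compared with $F_2$ in one theorem and with $F_1$ in another, using inequalities for the hinge function. For the second bound, a duality argument then shows that $\theta_2^*$ also solves the intermediate problem. \citet{Park} likewise compare losses directly, for a different reduction that replaces clusters by their centroids.

The \emph{norm estimate} $\|\w_k^*\|\le\sqrt C$ is quoted in the original proof from \citet{Pegasos}, who obtain it by strong duality for the SVM without a bias term. We prove the weighted version with a bias in Lemma~\ref{lem:norm}, but claim no novelty for it. The proof is the usual quadratic growth argument for a strongly convex function, applied along a ray.

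\section{Analysis of AESVM}\label{sec:an}

We first record what is needed about the representative set, and then prove the bounds. Sums without limits run from $1$ to $N$.

\subsection{Definition of the representative set}\label{sec:def}

Number the data so that the representatives are $\z_1,\dots,\z_M$. We assume that there are weights $\gamma^i_t\ge0$, vanishing unless $t\le M$ and $y_t=y_i$, such that for every $i$
\begin{equation}\label{eq:rep}
\sum_t\gamma^i_t=1,\qquad
\z_i=\uu_i+\tau_i,\qquad
\uu_i=\sum_t\gamma^i_t\z_t,\qquad
\|\tau_i\|^2\le\epsilon .
\end{equation}
The weights in \eqref{eq:F2} are $\beta_t=\sum_i\gamma^i_t$. Thus $\sum_t\beta_t=N$, and $\beta_t=0$ for $t>M$.

\citet{NKT} obtain such weights by dividing each class into blocks, and choosing in each block a smallest subset whose convex hull is within $\sqrt\epsilon$ of every vector of the block. We use neither the blocks nor the minimality.

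\subsection{Properties of AESVM}\label{sec:prop}

For $\alpha\in\mathbb{R}^N$, consider the Lagrangian and the two boxes
\[
\Lambda(\theta,\alpha)=\frac12\|\w\|^2+\sum_i\alpha_im_i(\theta),\qquad
B_1=\Big[0,\frac CN\Big]^N,\qquad
B_2=\prod_{t=1}^N\Big[0,\frac{C\beta_t}N\Big].
\]
Maximizing one coordinate at a time gives
\begin{equation}\label{eq:max}
F_k(\theta)=\max_{\alpha\in B_k}\Lambda(\theta,\alpha),\qquad k=1,2.
\end{equation}
Let $h(\alpha)_t=\sum_i\gamma^i_t\alpha_i$, so that $h$ shares the multiplier of each data vector among its representatives. By the definition of $\beta_t$, we have $h(B_1)\subseteq B_2$. The first lemma says how $h$ changes the Lagrangian.

\begin{lemma}\label{lem:id}
For all $\theta$ and $\alpha$,
\[
\Lambda(\theta,h(\alpha))
=\frac12\|\w\|^2+\sum_i\alpha_i\big(1-y_i(\w^T\uu_i+b)\big)
=\Lambda(\theta,\alpha)+\sum_i\alpha_iy_i\w^T\tau_i .
\]
\end{lemma}

\begin{proof}
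The weights $\gamma^i_t$ sum to one and are supported on the class of $\z_i$. Hence
$\sum_t\gamma^i_tm_t(\theta)=1-y_i(\w^T\uu_i+b)=m_i(\theta)+y_i\w^T\tau_i$.
Multiply by $\alpha_i$, sum over $i$, and add $\frac12\|\w\|^2$.
\end{proof}

\begin{lemma}\label{lem:norm}
For $k=1,2$, we have $\|\w_k^*\|^2\le F_k(\theta_k^*)+\frac12\|\w_k^*\|^2\le C$.
\end{lemma}

\begin{proof}
Let $r=\|\w_k^*\|$, and let $\ell\ge0$ be the loss term of $F_k$ at $\theta_k^*$. The loss term is convex and equals $C$ at $\theta=0$. So for $0\le s<1$,
\[
\tfrac12r^2+\ell\le F_k(s\theta_k^*)\le\tfrac12s^2r^2+s\ell+(1-s)C .
\]
This rearranges to $\frac12(1+s)r^2+\ell\le C$. Now let $s\to1$.
\end{proof}

Put $\Delta=C\sqrt{C\epsilon}$. On $B_1$ we have $\sum_i\alpha_i\le C$, so the two lemmas and the Cauchy--Schwarz inequality give
\begin{equation}\label{eq:key}
\big|\Lambda(\theta_k^*,h(\alpha))-\Lambda(\theta_k^*,\alpha)\big|\le\Delta
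\qquad(\alpha\in B_1,\ k=1,2).
\end{equation}
The two error bounds come from reading \eqref{eq:key} in its two directions.

\begin{corollary}\label{cor:value}
$F_1(\theta_1^*)\le F_1(\theta_2^*)\le F_2(\theta_2^*)+C\sqrt{C\epsilon}$.
\end{corollary}

\begin{proof}
The first inequality holds because $\theta_1^*$ minimizes $F_1$. For the second, let $\alpha\in B_1$ attain the maximum in \eqref{eq:max} at $\theta_2^*$. Since $h(\alpha)\in B_2$,
\[
F_1(\theta_2^*)=\Lambda(\theta_2^*,\alpha)
\le\Lambda(\theta_2^*,h(\alpha))+\Delta
\le F_2(\theta_2^*)+\Delta. \qedhere
\]
\end{proof}

The remaining two statements refer to dual variables. Call $\alpha$ \emph{balanced} if $\sum_i\alpha_iy_i=0$. For such $\alpha$ the bias drops out of $\Lambda$, and completing the square gives
\begin{equation}\label{eq:sq}
\Lambda(\theta,\alpha)=L_1(\alpha)+\frac12\Big\|\w-\sum_i\alpha_iy_i\z_i\Big\|^2,
\qquad
L_1(\alpha)=\sum_i\alpha_i-\frac12\Big\|\sum_i\alpha_iy_i\z_i\Big\|^2 .
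\end{equation}
The duals of the SVM and of AESVM maximize $L_1$ over the balanced points of $B_1$ and of $B_2$ respectively. A \emph{dual variable corresponding to} $\theta_2^*$ is a balanced $\hat\alpha\in B_2$ with $L_1(\hat\alpha)=F_2(\theta_2^*)$.\footnote{These are exactly the solutions of the AESVM dual, since a feasible convex quadratic program with linear constraints has no duality gap \citep[Section 5.2.3]{Boyd}. The original proof starts from the same equality.}

\begin{corollary}\label{cor:excess}
Let $\hat\alpha$ be a dual variable corresponding to $\theta_2^*$. If $\hat\alpha=h(\breve\alpha)$ for some balanced $\breve\alpha\in B_1$, then
\[
F_1(\theta_2^*)-F_1(\theta_1^*)\le2C\sqrt{C\epsilon}.
\]
\end{corollary}

\begin{proof}
Using \eqref{eq:sq}, \eqref{eq:key} and \eqref{eq:max} in turn,
\[
F_2(\theta_2^*)=L_1(\hat\alpha)
\le\Lambda(\theta_1^*,h(\breve\alpha))
\le\Lambda(\theta_1^*,\breve\alpha)+\Delta
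\le F_1(\theta_1^*)+\Delta .
\]
Substitute this in Corollary~\ref{cor:value}.
\end{proof}

For the third part, let $\mathbf G$ and $\tilde{\mathbf G}$ be the Gram matrices of the vectors $y_i\z_i$ and of the vectors $y_i\uu_i$. Then $L_1(\alpha)=\sum_i\alpha_i-\frac12\alpha^T\mathbf G\alpha$, and its approximation is $L_3(\alpha)=\sum_i\alpha_i-\frac12\alpha^T\tilde{\mathbf G}\alpha$.

\begin{corollary}\label{cor:gram}
For every $\theta$ and every balanced $\alpha\in B_1$, we have $F_2(\theta)\ge L_3(\alpha)$. Moreover, $\tilde{\mathbf G}$ has rank at most $M$, and
\[
\operatorname{Trace}(\mathbf G-\tilde{\mathbf G})\le N\epsilon+2\sum_{t=1}^M\z_t^T\sum_i\gamma^i_t\tau_i .
\]
\end{corollary}

\begin{proof}
Completing the square in the middle expression of Lemma~\ref{lem:id} gives
\[
F_2(\theta)\ge\Lambda(\theta,h(\alpha))=L_3(\alpha)+\frac12\Big\|\w-\sum_i\alpha_iy_i\uu_i\Big\|^2 .
\]
The rank of $\tilde{\mathbf G}$ is the dimension of the span of the $\uu_i$, which lies in the span of $\z_1,\dots,\z_M$. The trace equals $\sum_i(\|\tau_i\|^2+2\uu_i^T\tau_i)$, and \eqref{eq:rep} gives the stated bound.
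\end{proof}

The original statement gives the rank as $M$. This must be read as an upper bound, as the case $\mathbb{H}=\mathbb{R}$, $M=2$ shows. The proof above gives equality when the representatives are linearly independent and each represents itself.

All three parts are now proved. For completeness, we also read off Theorems 1 and 2 of \citet{NKT}.

\begin{corollary}\label{cor:old}
Let $F_3$ be the objective \eqref{eq:F1} with each $\z_i$ replaced by $\uu_i$. For all $\theta$, we have $F_3(\theta)\le F_2(\theta)$ and
\[
-\frac CN\sum_i\max\{0,y_i\w^T\tau_i\}\le F_1(\theta)-F_3(\theta)\le\frac CN\sum_i\max\{0,-y_i\w^T\tau_i\}.
\]
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:id}, $F_3(\theta)=\max_{\alpha\in B_1}\Lambda(\theta,h(\alpha))$, which is at most $F_2(\theta)$. Hence $F_1(\theta)$ and $F_3(\theta)$ are the maxima over $B_1$ of two functions whose difference is $-\sum_i\alpha_iy_i\w^T\tau_i$. The two displayed bounds are the least and greatest values of this difference on $B_1$.
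\end{proof}

\section{Sharpness of the bounds}\label{sec:sharp}

The proof of Corollary~\ref{cor:excess} discards the square in \eqref{eq:sq}. If we keep it, the two errors partly cancel. Write $\eta=\sqrt{C\epsilon}$.

\begin{corollary}\label{cor:sharp}
Under the hypothesis of Corollary~\ref{cor:excess},
\[
F_1(\theta_2^*)-F_1(\theta_1^*)\le C\eta+\frac C2\min\{\eta^2,1\}\le\frac32C\sqrt{C\epsilon}.
\]
\end{corollary}

\begin{proof}
Let $\e(\alpha)=\sum_i\alpha_iy_i\tau_i$. This map is linear, and $\|\e(\alpha)\|\le C\sqrt\epsilon$ whenever all $|\alpha_i|\le C/N$. Since $\Lambda(\theta_2^*,\hat\alpha)\le F_2(\theta_2^*)=L_1(\hat\alpha)$, equation \eqref{eq:sq} forces $\w_2^*=\sum_i\hat\alpha_iy_i\z_i$. Put $\mathbf d=\w_1^*-\w_2^*$, and take $\alpha$ as in the proof of Corollary~\ref{cor:value}. Lemma~\ref{lem:id} and \eqref{eq:sq} give
\begin{align}
F_1(\theta_2^*)&=\Lambda(\theta_2^*,\alpha)\le F_2(\theta_2^*)-\w_2^{*T}\e(\alpha),\label{eq:up}\\
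F_1(\theta_1^*)&\ge\Lambda(\theta_1^*,\breve\alpha)=F_2(\theta_2^*)+\tfrac12\|\mathbf d\|^2-\w_1^{*T}\e(\breve\alpha).\nonumber
\end{align}
Subtracting, and using $|\breve\alpha_i-\alpha_i|\le C/N$, we obtain
\[
F_1(\theta_2^*)-F_1(\theta_1^*)
\le\w_2^{*T}\e(\breve\alpha-\alpha)+\mathbf d^T\e(\breve\alpha)-\tfrac12\|\mathbf d\|^2
\le C\eta+\tfrac12\|\e(\breve\alpha)\|^2
\le C\eta+\tfrac C2\eta^2 .
\]
This settles the case $\eta\le1$. If $\eta>1$, let $r=\|\w_2^*\|\le\sqrt C$. By \eqref{eq:up} and Lemma~\ref{lem:norm}, $F_1(\theta_2^*)\le C-\frac12r^2+C\sqrt\epsilon\,r$. The right side increases on $[0,\sqrt C]$, so it is at most $C/2+C\eta$. As $F_1(\theta_1^*)\ge0$, the claim follows.
\end{proof}

The coefficient of $C\eta$ cannot be lowered in Corollary~\ref{cor:value} or in Corollary~\ref{cor:sharp}. To see this, take $\mathbb{H}=\mathbb{R}$, $C=1$, $0<\eta<1$ and $a=1\pm\eta$. Let the class with label $y$ consist of the point $y$, which is its only representative, and $n-1$ copies of $ay$. Both objectives are even and convex in $b$, so we may take $b=0$. Then $\theta_2^*=(1,0)$ and $F_2(\theta_2^*)=\frac12$, and the hypothesis of Corollary~\ref{cor:excess} holds with all $\breve\alpha_i=1/N$. As $n\to\infty$, the function $F_1(w,0)$ tends to $\frac12w^2+\max\{0,1-aw\}$ uniformly on $[-1,1]$, which contains its minimizer by Lemma~\ref{lem:norm}. Therefore
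\begin{align*}
F_1(\theta_1^*)-F_2(\theta_2^*)&\to\eta-\tfrac12\eta^2 &&\text{for } a=1-\eta,\\
F_1(\theta_2^*)-F_1(\theta_1^*)&\to\tfrac12\big(1-(1+\eta)^{-2}\big) &&\text{for } a=1+\eta.
\end{align*}
Both limits are $\eta-O(\eta^2)$ as $\eta\to0$.

\section{Discussion}\label{sec:disc}

Our proof shares two ingredients with the original one, the map $h$ and the estimate $\|\w_k^*\|\le\sqrt C$. \emph{The saving comes from comparing the two problems before maximizing over the multipliers, while the losses are still linear.} The comparison is then an exact identity, which replaces both comparison theorems and the hinge inequalities behind them. The hypothesis of Corollary~\ref{cor:excess} is itself a statement about multipliers, so it can be inserted directly into that identity. There is no third primal--dual pair to set up, and no need to show that the AESVM solution is optimal for it. The norm estimate, previously imported from a duality argument, is proved in a few lines from convexity.

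The proof also explains why the first error bound is unconditional while the second has a hypothesis. The first sends a multiplier from $B_1$ to $B_2$, which $h$ always allows. The second brings the optimal multiplier back from $B_2$ to $B_1$, and this needs a preimage because $h(B_1)$ may be smaller than $B_2$.

\end{document}
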